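# A Short Convergence Proof for Direct Data-Driven Linear Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled policy optimization (DeePO) adapts a linear quadratic tracking (LQT) controller by one projected gradient step per closed-loop sample. Kang & You (2026) showed that its optimality gap contracts up to a bias proportional to the inverse signal-to-noise ratio (SNR). Their theorem assumes a stabilizing initial policy, small steps, and persistently exciting data with sufficiently high SNR. Its proof uses an explicit Hessian calculation and a chain of perturbation bounds. We give a self-contained proof that needs neither, and consists of one matrix identity, one compactness argument and one descent inequality. It also yields more under the same assumptions: the bias is quadratic in the inverse SNR, and the SNR threshold involves only the square root of the condition number of the data-dependent scaling matrix. Linear convergence of the offline algorithm, for a feasible initial policy and small steps, follows from the same lemmas.

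*Key words:* Linear systems, direct data-driven control, linear quadratic tracking, policy optimization, gradient domination.

## 1 Introduction

Linear quadratic problems are the standard test for methods that learn a controller from data. Indirect methods first fit a model and then design a controller for it. For the linear quadratic regulator (LQR), their excess cost is quadratic in a sufficiently small model error (Mania et al. 2019). Direct methods instead express the controller through the data matrices (De Persis & Tesi 2020).

Policy optimization gives direct methods a recursive form. It rests on the gradient domination of the LQR cost (Fazel et al. 2018), which extends to tracking and to affine policies (Ren et al. 2020, Zhao, You & Başar 2023). Data-enabled policy optimization (DeePO) applies it to a sample-covariance parameterization of fixed dimension, and can therefore run along a single trajectory (Zhao, Dörfler, Chiuso & You 2025, Zhao, Chiuso & Dörfler 2025). Kang et al. (2024) treated offline set-point tracking, and Kang & You (2026) developed the online method for linear quadratic tracking (LQT). The main result of the latter paper, its Theorem 3, bounds the optimality gap by a contracting term plus a discounted sum of inverse signal-to-noise ratios (SNRs).

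The proof of that theorem is long. It differentiates the cost in three parts, expands and bounds the Hessian, and imports the inequality behind gradient domination. Nine further lemmas then compare the actual update with an auxiliary update that uses the true gradient. This comparison needs separate perturbation bounds for Lyapunov solutions, resolvents, gradients and costs. The same scheme appears in recent work on adaptive LQR, again with a bias of first order in the inverse SNR (Bhole et al. 2026).

This paper replaces these estimates by three observations. First, once the reference is appended to the state, a single block identity gives the gradient, the compactness of sublevel sets and gradient domination. Second, the cost is a rational function of the policy and the model *jointly*. One derivative bound on a compact set thus controls both the curvature and the effect of the model error. Third, completing a square in the norm of the scaling matrix handles the actual update directly, so the auxiliary update is unnecessary. With a stabilizing initial policy, small steps and sufficiently high SNR, we recover the whole theorem, with a weaker SNR condition and a bias of second order.

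The ingredients have precedents. The identity is a block version of the cost-difference lemma of Fazel et al. (2018), whose affine form appears in Zhao, You & Başar (2023). Bu et al. (2019) used analyticity and compact sublevel sets for the LQR, and Shakeri et al. (2026) derive a descent inequality from rationality on a compact neighborhood. The descent argument is a scaled version of the analysis of inexact gradient methods by Ajalloeian & Stich (2020) and Cassel & Koren (2021), where the gradient error also enters squared. The reduction of DeePO to a scaled gradient step is taken from Kang et al. (2024) and Kang & You (2026). Our contribution is to combine these ideas into a short proof. No result of these papers is assumed.

Section 2 recalls the algorithm and the theorem, and Section 3 states three lemmas. Sections 4 and 5 treat the offline and online algorithms, and Section 6 concludes. The complete proof of the main theorem consists of Appendices A and C.

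## 2 Problem Formulation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\underline\sigma$ for the smallest singular value, $\rho$ for the spectral radius, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The setting is that of Kang & You (2026).

### 2.1 The reference-decoupled LQT problem

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

with model $\omega=[B,A]$ and weights $Q\succ0$, $R\succ0$. A policy $\theta=[K,L]\in\mathbb R^{m\times 2n}$ applies $u=Kx+Lz$ for a set point $z$. It *stabilizes* $\omega$ if $A_K=A+BK$ satisfies $\rho(A_K)<1$. For such a policy, define $P,\Sigma,G,Z$ by

$$\begin{aligned}
P&=Q+K^\top RK+A_K^\top PA_K, & \Sigma&=I+A_K\Sigma A_K^\top,\\
G&=(I-A_K)^{-\top}(-Q+K^\top RL+A_K^\top PBL), & Z&=(I-A_K)^{-1}BL.
\end{aligned} \tag{2}$$

The reference-decoupled cost, which sums the tracking costs for the $n$ coordinate set points, is defined as

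$$C(\theta)=\operatorname{tr}\big(Q+L^\top RL+L^\top B^\top PBL+nP+2G^\top BL\big). \tag{3}$$

We also need the matrices

$$E=\big[RK+B^\top PA_K,\ \ RL+B^\top PBL+B^\top G\big],\qquad
\Phi=\begin{bmatrix}n\Sigma+ZZ^\top&Z\\ Z^\top&I\end{bmatrix}. \tag{4}$$

Note that $\Sigma\succeq I$. Hence $\Phi\succ0$, since the Schur complement of its lower right block is $n\Sigma$.

Let $C^*$ be the infimum of $C$ over stabilizing policies, and let $\mathcal S(a)$ be the set of stabilizing policies with $C(\theta)\le a$. A hat marks the same objects for another model $\widehat\omega=[\widehat B,\widehat A]$. Gradients are always taken with respect to the policy.

### 2.2 Covariance parameterization and the DeePO update

Let $X_{0,t},U_{0,t},W_{0,t}$ have columns $x_i,u_i,w_i$ for $0\le i<t$, and let $X_{1,t}=[x_1,\dots,x_t]$. Set

$$D_t=\begin{bmatrix}U_{0,t}\\X_{0,t}\end{bmatrix},\qquad
\Lambda_t=\frac1tD_tD_t^\top=\begin{bmatrix}\overline U_{0,t}\\ \overline X_{0,t}\end{bmatrix},\qquad
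\overline X_{1,t}=\frac1tX_{1,t}D_t^\top,$$

where $\overline U_{0,t}$ has $m$ rows. Let $\Pi_t=I-\overline X_{0,t}^\dagger\overline X_{0,t}$ be the orthogonal projector onto $\ker\overline X_{0,t}$.

DeePO works with a parameter $\xi=[V,H]\in\mathbb R^{(m+n)\times2n}$. Its cost $C_t(\xi)$ and the matrices $E_\xi,\Phi_\xi$ are obtained from (2)–(4) by the substitution

$$(A,\,B,\,R,\,K,\,L)\ \longmapsto\ \big(0,\ \overline X_{1,t},\ \overline U_{0,t}^\top R\,\overline U_{0,t},\ V,\ H\big). \tag{5}$$

This reproduces equations (21)–(23) of Kang & You (2026), where $E_\xi$ is written $[E_V,F_\xi]$. For $t>t_0$, their Algorithm 1 updates the policy by

$$\xi_t=\Lambda_t^{-1}\begin{bmatrix}K_{t-1}&L_{t-1}\\ I&0\end{bmatrix},\qquad
\xi_t'=\xi_t-2\eta_t\Pi_tE_{\xi_t}\Phi_{\xi_t},\qquad
\theta_t=\overline U_{0,t}\,\xi_t'. \tag{6}$$

The next input is formed from $\theta_t$, a bounded reference and an exploration signal. Our argument is pathwise and does not depend on how the inputs are chosen.

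**Remark 1.** Algorithm 1 stores a gain $K_v$ in place of $L$, and its Line 6 recovers $L=K_v(I-\overline X_1V')^{-\top}Q$. The inverse map is $K_v=LQ^{-1}(I-\overline X_1V')^\top$. Line 8 prints the last two factors in the opposite order. We read it as the inverse map, as the original analysis does (Kang & You 2026, Lemma 7).

### 2.3 The online convergence statement

The following assumptions are made for all $t\ge t_0$.

**Assumption 1.** $\frac1t\|W_{0,t}W_{0,t}^\top\|\le\delta_t^2$ for some $\delta_t\ge0$.

**Assumption 2.** $\underline\sigma(\Lambda_t)\ge\gamma_t^2$ for some $\gamma_t>0$.

**Assumption 3.** The initial policy $\theta_{t_0}$ stabilizes $\omega$.

Define $\mathrm{SNR}_t=\gamma_t/\delta_t\in(0,\infty]$, together with the scaling matrix and its condition number,

$$M_t=\overline U_{0,t}\Pi_t\overline U_{0,t}^\top,\qquad \kappa_t=\|M_t\|/\underline\sigma(M_t).$$

Theorem 3 of Kang & You (2026) asserts that there are positive constants $\nu_1,\dots,\nu_4,\overline\mu$, depending on $A,B,Q,R,\theta_{t_0}$, with the following property. If $\mathrm{SNR}_t\ge\max\{\nu_1,\nu_2\kappa_t\}$ and $\eta_t\le\nu_3/\|M_t\|$ for all $t$, then

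$$C(\theta_t)-C^*\le\prod_{i=t_0+1}^t(1-\alpha_i)\,\big(C(\theta_{t_0})-C^*\big)+\nu_4\sum_{i=t_0+1}^t\ \prod_{s=i+1}^t(1-\alpha_s)\,\frac1{\mathrm{SNR}_i}, \tag{7}$$

where $\alpha_i=\eta_i\,\underline\sigma(M_i)/(2\overline\mu)$. This is the statement we reprove.

## 3 Properties of the LQT Cost and the DeePO Update

### 3.1 A cost-difference identity

The first lemma contains all the algebra needed for the cost. It does not require definite weights, so it also applies to the data-based cost obtained from (5).

**Lemma 1.** *Let $Q,R$ be any symmetric matrices. Let $\theta$ and $\widetilde\theta=\theta+\Delta$ be stabilizing, and mark the matrices of $\widetilde\theta$ with a tilde. Then*

$$C(\theta)=\operatorname{tr}\big(n(Q+K^\top RK)\Sigma+(Z-I)^\top Q(Z-I)+(KZ+L)^\top R(KZ+L)\big), \tag{8}$$

$$C(\widetilde\theta)-C(\theta)=\operatorname{tr}\Big(\big[\Delta^\top E+E^\top\Delta+\Delta^\top(R+B^\top PB)\Delta\big]\widetilde\Phi\Big). \tag{9}$$

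*In particular, $\nabla C(\theta)=2E\Phi$.*

### 3.2 Uniform bounds on a sublevel set

We return to $Q,R\succ0$. The next lemma supplies every constant used later.

**Lemma 2.** *If $\mathcal S(a)$ is nonempty, it is compact. Moreover, there are $\mu,\ell>0$ and $r\in(0,1]$, depending only on $A,B,Q,R,a$, with the following property. Whenever $\theta\in\mathcal S(a)$, $\|\Delta\|_F\le r$ and $\|\widehat\omega-\omega\|\le r$, the policy $\theta+\Delta$ stabilizes both $\omega$ and $\widehat\omega$, and*

$$C(\theta)-C^*\le\mu\|\nabla C(\theta)\|_F^2, \tag{10}$$

$$C(\theta+\Delta)\le C(\theta)+\langle\nabla C(\theta),\Delta\rangle+\tfrac\ell2\|\Delta\|_F^2, \tag{11}$$

$$\|\nabla\widehat C(\theta)\|_F\le\ell,\qquad\|\nabla\widehat C(\theta)-\nabla C(\theta)\|_F\le\ell\,\|\widehat\omega-\omega\|. \tag{12}$$

*Inequality (11) also holds for any $\Delta$ such that the segment from $\theta$ to $\theta+\Delta$ lies in $\mathcal S(a)$.*

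### 3.3 Equivalence to a scaled gradient step

Let $\widehat\omega_t=X_{1,t}D_t^\dagger=\overline X_{1,t}\Lambda_t^{-1}$ be the least-squares model, and let $\widehat C_t$ be its cost.

**Lemma 3.** *Under Assumptions 1 and 2, $\|\widehat\omega_t-\omega\|\le1/\mathrm{SNR}_t$ and $M_t\succeq\gamma_t^4I$. If $\theta_{t-1}$ stabilizes $\widehat\omega_t$, then (6) is well defined, $C_t(\xi_t)=\widehat C_t(\theta_{t-1})$, and*

$$\theta_t=\theta_{t-1}-\eta_tM_t\nabla\widehat C_t(\theta_{t-1}). \tag{13}$$

## 4 Offline DeePO for LQT

In this section the data are fixed with $\Lambda\succ0$, and we drop the time index. The offline algorithm iterates

$$\xi^{k+1}=\xi^k-2\eta\,\Pi E_{\xi^k}\Phi_{\xi^k}$$

from a feasible point $\xi^0=[V^0,H^0]$, meaning that $\overline X_0\xi^0=[I,0]$ and $\rho(\overline X_1V^0)<1$. This is (6) with constant data and $\theta^k=\overline U_0\xi^k$. By Lemma 3, the data-based cost of $\xi^k$ is $\widehat C(\theta^k)$.

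Put $a=\widehat C(\theta^0)$. Let $\mu^0,\ell^0>0$ be any constants for which $\widehat C$ satisfies (10) on $\widehat{\mathcal S}(a)$ and (11) along segments in $\widehat{\mathcal S}(a)$. They exist by Lemma 2, applied to the least-squares model.

**Theorem 1.** *For every feasible $\xi^0$ and $0<\eta<2/(\ell^0\|M\|)$, all iterates are feasible and*

$$\widehat C(\theta^{k+1})-\widehat C^*\le(1-\nu)\big(\widehat C(\theta^k)-\widehat C^*\big),\qquad
\nu=\eta\Big(1-\frac{\ell^0\eta\|M\|}2\Big)\frac{\underline\sigma(M)}{\mu^0}.$$

For $\eta\le1/(\ell^0\|M\|)$, this is Theorem 2 of Kang & You (2026), with the same rate. The online analysis does not use it.

## 5 Online DeePO for LQT

We now state the main result.

**Theorem 2.** *Let Assumptions 1–3 hold. Take $\mu,\ell,r$ from Lemma 2 with $a=C(\theta_{t_0})+1$, and set*

$$\overline\mu=\mu,\qquad\nu_1=\frac1r,\qquad\nu_2=\ell\sqrt\mu,\qquad\nu_3=\min\Big\{\frac r\ell,\ \mu\Big\},\qquad\nu_4=\frac{\ell^2\nu_3}2.$$

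*These constants depend only on $A,B,Q,R,\theta_{t_0}$. Suppose that, for all $t\ge t_0$,*

$$\mathrm{SNR}_t\ge\max\{\nu_1,\ \nu_2\sqrt{\kappa_t}\},\qquad0<\eta_t\le\nu_3/\|M_t\|. \tag{14}$$

*Then every update (6) is well defined, $\theta_t$ stabilizes both $\omega$ and $\widehat\omega_t$, and*

$$C(\theta_t)-C^*\le\prod_{i=t_0+1}^t(1-\alpha_i)\,\big(C(\theta_{t_0})-C^*\big)+\nu_4\sum_{i=t_0+1}^t\ \prod_{s=i+1}^t(1-\alpha_s)\,\frac1{\mathrm{SNR}_i^2}, \tag{15}$$

*where $\alpha_i=\eta_i\,\underline\sigma(M_i)/(2\overline\mu)\in(0,\tfrac12]$.*

Theorem 2 contains the statement of Section 2.3. Since $\kappa_t\ge1$, the hypothesis there implies (14). Since $\mathrm{SNR}_i\ge\nu_1\ge1$, the bound (15) implies (7).

**Remark 2.** As in the original theorem, the SNR condition is a hypothesis on the realized data, and the first term decays geometrically when $\alpha_t$ is bounded away from zero. The separate bound on the state trajectory (Kang & You 2026, Theorem 4) is neither used nor reproved here.

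## 6 Conclusion

We have derived the convergence of online DeePO for LQT from a block cost-difference identity, the joint smoothness of the cost in policy and model, and a descent inequality in the scaled norm. For a stabilizing initial policy and small steps, an SNR of order $\sqrt{\kappa_t}$ suffices, and the bias is of order $\mathrm{SNR}^{-2}$. The descent argument uses nothing about $M_t$ beyond positive definiteness. Whether the way in which the data generate $M_t$ permits a weaker dependence on $\kappa_t$ is left for future work.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

On the stacked vector $(x,z)$, introduce the closed-loop, stage-cost and value matrices

$$T=\begin{bmatrix}A_K&BL\\0&I\end{bmatrix},\qquad
\mathcal Q=\begin{bmatrix}Q&-Q\\-Q&Q\end{bmatrix}+\theta^\top R\theta,\qquad
\mathcal P=\begin{bmatrix}P&G\\G^\top&0\end{bmatrix}.$$

With $J=[Z^\top,I]^\top$, we have $\Phi=\operatorname{diag}(n\Sigma,0)+JJ^\top$. The equation for $Z$ in (2) says that $TJ=J$, so the equation for $\Sigma$ gives

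$$T\Phi T^\top-\Phi=-\operatorname{diag}(nI,0). \tag{A.1}$$

The equations for $P$ and $G$ say that the upper left and off-diagonal blocks of $\mathcal Q+T^\top\mathcal PT-\mathcal P$ vanish. This matrix is therefore $\operatorname{diag}(0,\Gamma)$, where

$$\Gamma=Q+L^\top RL+L^\top B^\top PBL+L^\top B^\top G+G^\top BL.$$

By (3), $\operatorname{tr}\Gamma=C(\theta)-n\operatorname{tr}P$.

Now change the policy while keeping $\mathcal P$ fixed. Since $\widetilde T=T+[B^\top,0]^\top\Delta$ and $E=R\theta+[B^\top,0]\mathcal PT$, expanding gives

$$\widetilde{\mathcal Q}+\widetilde T^\top\mathcal P\widetilde T-\mathcal P=\operatorname{diag}(0,\Gamma)+\Psi,\qquad
\Psi:=\Delta^\top E+E^\top\Delta+\Delta^\top(R+B^\top PB)\Delta.$$

Multiply by $\widetilde\Phi$ and take traces. By (A.1) for $\widetilde\theta$, the left side becomes $\operatorname{tr}(\widetilde{\mathcal Q}\widetilde\Phi)-n\operatorname{tr}P$. The lower right block of $\widetilde\Phi$ is $I$, so the right side becomes $\operatorname{tr}\Gamma+\operatorname{tr}(\Psi\widetilde\Phi)$. Hence

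$$\operatorname{tr}(\widetilde{\mathcal Q}\widetilde\Phi)=C(\theta)+\operatorname{tr}(\Psi\widetilde\Phi). \tag{A.2}$$

Taking $\Delta=0$ shows that $C(\theta)=\operatorname{tr}(\mathcal Q\Phi)$ for every stabilizing policy. Inserting $\Phi=\operatorname{diag}(n\Sigma,0)+JJ^\top$ gives (8). It also follows that the left side of (A.2) is $C(\widetilde\theta)$, which gives (9). Finally, $\widetilde\Phi\to\Phi$ as $\Delta\to0$, so (9) equals $\langle2E\Phi,\Delta\rangle+o(\|\Delta\|_F)$. ∎

### A.2 Proof of Lemma 2

*Compactness.* The three terms of (8) have nonnegative trace, $Q,R\succ0$, and $\Sigma\succeq I$. Thus $\Sigma$, $K$, $Z$ and $KZ+L$ are bounded on $\mathcal S(a)$, and so is $L$. Every sequence in $\mathcal S(a)$ therefore has a subsequence along which $(\theta,\Sigma)$ converges. The limit satisfies $\Sigma=I+A_K\Sigma A_K^\top$ with $\Sigma\succeq I$. It is stabilizing by Lyapunov's theorem, and lies in $\mathcal S(a)$ by continuity of $C$. So $\mathcal S(a)$ is compact, and $C^*$ is attained at some $\theta^*$, with matrix $\Phi^*$.

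*Gradient domination.* Since $P\succeq0$,

$$\Psi\succeq(R\Delta+E)^\top R^{-1}(R\Delta+E)-E^\top R^{-1}E\succeq-E^\top R^{-1}E.$$

Apply (9) with $\widetilde\theta=\theta^*$, and use $E=\frac12\nabla C(\theta)\Phi^{-1}$:

$$C(\theta)-C^*\le\operatorname{tr}(E^\top R^{-1}E\,\Phi^*)\le\frac{\|\Phi^*\|\,\|\Phi^{-1}\|^2}{4\,\underline\sigma(R)}\,\|\nabla C(\theta)\|_F^2.$$

The fraction is continuous in $\theta$. Taking $\mu$ to be its maximum on $\mathcal S(a)$ proves (10).

*Joint smoothness.* The set $\Omega$ of pairs $(\theta,\widehat\omega)$ with $\rho(\widehat A+\widehat BK)<1$ is open. On $\Omega$, equations (2) are nonsingular linear systems. By Cramer's rule, $\widehat C(\theta)$ is a rational function of $(\theta,\widehat\omega)$ with no pole in $\Omega$, and is therefore smooth there.

The set $\mathcal S(a)\times\{\omega\}\subset\Omega$ is compact. Hence, for some $r\in(0,1]$, the compact set

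$$\mathcal N=\{(\theta+\Delta,\widehat\omega):\ \theta\in\mathcal S(a),\ \|\Delta\|_F\le r,\ \|\widehat\omega-\omega\|\le r\}$$

lies in $\Omega$. This is the stability claim.

Let $\ell>0$ bound, on $\mathcal N$, the policy gradient and the operator norms of its derivatives with respect to the policy and the model. Here policies and gradients carry the Frobenius norm, and models the spectral norm. The segments from $(\theta,\omega)$ to $(\theta+\Delta,\omega)$ and to $(\theta,\widehat\omega)$ lie in $\mathcal N$, as does every segment in $\mathcal S(a)\times\{\omega\}$. Taylor's theorem gives (11), and the mean value inequality gives (12). ∎

**Remark 3.** The theorems need only the existence of $\mu,\ell,r$. Kang & You (2026) also record that the smoothness constant is polynomial in $a$, and this is not lost. Fix $A,B,Q,R$. By (8), $\|\Sigma\|\le s:=a/(n\underline\sigma(Q))$ on $\mathcal S(a)$, and $\|\theta\|$ is polynomially bounded in $a$. By (2), $\|\Sigma^{-1/2}A_K\Sigma^{1/2}\|\le1-1/(2s)$. Choose

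$$1/r=4s^{3/2}\Big(2+\|B\|+\max_{\mathcal S(a)}\|K\|\Big).$$

Every closed-loop matrix $F$ on $\mathcal N$ is then within $s^{-3/2}/4$ of such an $A_K$, so $\rho(F)\le1-1/(4s)$. The denominators $\det(I-F)$ and $\det(I-F\otimes F)$ in Cramer's rule have modulus at least $(4s)^{-n^2}$. Thus $\ell$ can be taken polynomial in $a$.

### A.3 Proof of Lemma 3

We drop the time index on the data. By (1), $X_1=\omega D+W_0$, so

$$\|\widehat\omega-\omega\|=\|W_0D^\dagger\|\le\frac{\sqrt t\,\delta}{\sqrt t\,\gamma}=\frac1{\mathrm{SNR}}.$$

Since $\Pi$ projects onto the orthogonal complement of the range of $\overline X_0^\top$, every $y\in\mathbb R^m$ satisfies

$$y^\top My=\min_{v}\big\|\overline U_0^\top y+\overline X_0^\top v\big\|^2=\min_v\Big\|\Lambda\begin{bmatrix}y\\v\end{bmatrix}\Big\|^2\ge\gamma^4\|y\|^2.$$

Next, let $\xi$ satisfy $\overline X_0\xi=[I,0]$, as $\xi_t$ does, and put $\theta=\overline U_0\xi$. Then

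$$\overline X_1\xi=\widehat\omega\Lambda\xi=[\widehat A+\widehat BK,\ \widehat BL],\qquad
\xi^\top\overline U_0^\top R\,\overline U_0\xi=\theta^\top R\theta.$$

Apart from $Q$, the cost (3) depends only on $[A_K,BL]$ and $\theta^\top R\theta$. So $C_t(\xi)$ is defined whenever $\theta$ stabilizes $\widehat\omega$, and $C_t(\xi)=\widehat C_t(\overline U_0\xi)$.

We have $\overline U_0\xi_t=\theta_{t-1}$. Differentiate the last equality at $\xi_t$ along $\ker\overline X_0$, using Lemma 1 with the substitution (5) on the left:

$$2\,\Pi E_{\xi_t}\Phi_{\xi_t}=\Pi\,\overline U_0^\top\nabla\widehat C_t(\theta_{t-1}).$$

Substituting this into (6) gives (13). ∎

## B Proof of Theorem 1

We use the usual continuation argument for gradient descent on a compact sublevel set. Let $\theta\in\widehat{\mathcal S}(a)$ be the current iterate, and put $g=\nabla\widehat C(\theta)$ and $\theta(s)=\theta-sMg$. By Lemma 3, the next iterate is $\theta(\eta)$. If $g=0$, then $\theta$ is optimal by (10) and stays fixed.

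Otherwise, let $\bar s$ be the largest number with $\theta([0,\bar s])\subset\widehat{\mathcal S}(a)$. It exists by compactness, and is positive because $-Mg$ is a descent direction. Since the stabilizing policies form an open set, maximality forces $\widehat C(\theta(\bar s))=a$. For $0\le s\le\bar s$, (11) gives

$$\widehat C(\theta(s))\le\widehat C(\theta)-s\Big(1-\frac{\ell^0s\|M\|}2\Big)\langle g,Mg\rangle.$$

At $s=\bar s$ the left side is $a\ge\widehat C(\theta)$, so $\bar s\ge2/(\ell^0\|M\|)>\eta$. Hence $\theta(\eta)\in\widehat{\mathcal S}(a)$. Setting $s=\eta$ and using $\langle g,Mg\rangle\ge\underline\sigma(M)(\widehat C(\theta)-\widehat C^*)/\mu^0$ gives the stated rate. ∎

## C Proof of Theorem 2

Write $d_t=C(\theta_t)-C^*$ and $\|X\|_{M_t}^2=\langle X,M_tX\rangle$. Since $\nu_3\le\mu$, we have $0<\alpha_t\le\frac12$. By Lemma 3 and (14), $\|\widehat\omega_t-\omega\|\le r$ for all $t\ge t_0$. By Lemma 2, every policy in $\mathcal S(a)$ therefore stabilizes every $\widehat\omega_t$.

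We show by induction that $\theta_t\in\mathcal S(a)$. This holds at $t_0$. Suppose that $\theta_{t-1}\in\mathcal S(a)$, and put $g=\nabla C(\theta_{t-1})$ and $\widehat g=\nabla\widehat C_t(\theta_{t-1})$. By Lemma 3, the update is well defined and its increment is $\Delta=-\eta_tM_t\widehat g$. From (12) and $\ell\eta_t\|M_t\|\le r\le1$, we get

$$\|\Delta\|_F\le r,\qquad\ell\|\Delta\|_F^2\le\eta_t\|\widehat g\|_{M_t}^2.$$

Hence $\theta_t$ stabilizes $\omega$, and (11) yields

$$d_t-d_{t-1}\le-\eta_t\langle g,M_t\widehat g\rangle+\frac{\eta_t}2\|\widehat g\|_{M_t}^2
=-\frac{\eta_t}2\|g\|_{M_t}^2+\frac{\eta_t}2\|\widehat g-g\|_{M_t}^2.$$

By (10), $\|g\|_{M_t}^2\ge\underline\sigma(M_t)\,d_{t-1}/\mu$. By (12) and Lemma 3, $\|\widehat g-g\|_{M_t}^2\le\|M_t\|\,\ell^2/\mathrm{SNR}_t^2$. Therefore

$$d_t\le(1-\alpha_t)\,d_{t-1}+\frac{\ell^2\eta_t\|M_t\|}{2\,\mathrm{SNR}_t^2}. \tag{C.1}$$

The last term equals $\alpha_t\nu_2^2\kappa_t/\mathrm{SNR}_t^2$, which is at most $\alpha_t$ by (14). Thus $d_t\le\max\{d_{t-1},1\}\le a-C^*$. So $\theta_t\in\mathcal S(a)$, which closes the induction.

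The last term of (C.1) is also at most $\nu_4/\mathrm{SNR}_t^2$. Iterating (C.1) with this bound gives (15). ∎
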